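\documentclass[a4paper,10pt,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\lin}[1]{\langle #1,\cdot\rangle}
\newcommand{\yE}{y_{\mathrm E}}
\newcommand{\yN}{y_{\mathrm N}}
\newcommand{\yW}{y_{\mathrm W}}
\newcommand{\yS}{y_{\mathrm S}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Chaos in the Martingale Sinkhorn Algorithm}
\author{Claude}
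\date{Autonomous unpublished manuscript}

\begin{abstract}
The Martingale Sinkhorn Algorithm of Hasenbichler, Joseph, Loeper, Ob\l\'oj and Pammer computes Bass potentials for irreducible marginals in convex order. Its classical namesake is non-expansive, and on finite spaces each of its two half-steps converges even for infeasible data. We show that in the plane the martingale version has neither property. Without convex order its dynamics are universal: up to affine coordinates and additional contracting directions, one step of the algorithm can approximate in $C^1$ any $C^1$ map on a cube of any dimension. The marginals are finitely supported, and an arbitrarily small displacement of atoms makes them convex ordered and irreducible. Four terminal atoms suffice for interval maps. This yields chaotic orbits, and cycles of every period from the standard initialisation. We also construct one irreducible pair in convex order for which errors of size $O(2^{-n})$, in suitable initial potentials of size $O(n)$, grow to order one within $n$ steps. On the line, the couplings produced by the algorithm converge for all finitely supported marginals whose initial atoms lie strictly between the extreme terminal atoms.
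\end{abstract}
\maketitle

\section{Introduction}

This paper lies between optimal transport, numerical analysis and dynamical systems. Much of computational optimal transport rests on Sinkhorn's algorithm \cite{Sinkhorn,Cuturi}, which is unusually forgiving. It never amplifies an error, measured in Hilbert's projective metric \cite{FL}. On finite spaces it even copes with data for which no solution exists: each of its two half-steps still converges \cite{CT,GR,BV}.

We ask whether the martingale version is equally reliable. The martingale Benamou--Brenier problem \cite{BBHK} selects a canonical martingale with given initial and terminal laws $\mu_0,\mu_1$. For irreducible marginals in convex order it is solved by a Bass martingale \cite{BBST}. Hasenbichler, Joseph, Loeper, Ob\l\'oj and Pammer \cite{HJLOP} extended the one-dimensional iteration of \cite{CHL} to $\R^d$ and called it the Martingale Sinkhorn Algorithm. For irreducible marginals in convex order with a moment of order $p>1$, they proved that its normalised limit points are Bass potentials.

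Two improvements suggest themselves. The first is to dispense with convex order. This matters in practice, since the implementation in \cite[Section 4]{HJLOP} uses empirical measures. Independent samples from laws with densities almost surely have different barycentres, and are then not in convex order. The second is a non-expansiveness estimate, which would control the propagation of numerical errors. On the line such an estimate is due to Acciaio, Marini and Pammer \cite{AMP}.

We show that neither improvement is possible in dimension two. Once convex order is dropped, the algorithm can imitate any finite-dimensional $C^1$ map to any accuracy, for suitable finitely supported marginals arbitrarily close to irreducible ones. For a suitable irreducible pair in convex order, chaotic behaviour survives as a transient of any prescribed length.

Section~\ref{sec:setting} writes the algorithm as a finite-dimensional map, states the results and discusses earlier work. Section~\ref{sec:universality} proves universality. Section~\ref{sec:examples} derives the periodic and chaotic examples. Appendix~\ref{sec:appendix} contains a decoupling lemma and the proof of convergence on the line.

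\textbf{Notation.} We write $\gamma$ for the standard Gaussian law and for its density, $\Phi$ for the standard normal distribution function, and $\Phi_0:=\Phi-\frac12$. The symbols $*$, $\star$, $\co$ and $\W_p$ stand for convolution, convex conjugation, convex hull and Wasserstein distance. The barycentre of $\mu$ is $\bar\mu$, the function $y\mapsto c\cdot y$ is $\lin c$, and $\one_y$ is the indicator of the point $y$. The vertices of a convex polygon are its extreme points.

\section{The Martingale Sinkhorn Algorithm as a dynamical system}\label{sec:setting}

\subsection{The algorithm}
For a convex function $v$ put $v^C:=(v^\star*\gamma)^\star$. Given $v_0$, the algorithm of \cite{HJLOP} alternates a \emph{generator step} and a \emph{transport step}:
\begin{equation}\label{eq:alg}
 \alpha_n:=(\nabla v_{n-1}^C)_\#\mu_0,\qquad\text{find a convex $v_n$ with }(\nabla v_n^\star)_\#(\alpha_n*\gamma)=\mu_1 .
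\end{equation}
Its fixed points are the Bass potentials. We call $v_0=\frac12|\cdot|^2$, the choice made in \cite[Section 4]{HJLOP}, the \emph{standard initialisation}. It gives $\alpha_1=\mu_0$.

A pair in convex order is \emph{irreducible} if, whenever $\mu_0(A)>0$ and $\mu_1(B)>0$, some martingale coupling charges $A\times B$. For finitely supported irreducible pairs, the iterates converge, up to affine functions, to the potential of the optimal martingale \cite[Theorem 3.10, Proposition 3.12, Corollary 3.13]{HJLOP}.

\subsection{Finitely supported marginals}
Let $Y\subset\R^d$ be finite. We call a pair of probability measures
\[
 \mu_0=\sum_{i=1}^N m_i\delta_{x_i},\qquad \mu_1=\sum_{y\in Y}q_y\delta_y\qquad(m_i,q_y>0)
\]
\emph{admissible} if every $x_i$ lies in $\interior\co Y$. Convex order is not required. The indices $i$ are called \emph{particles}, and the $x_i$ need not be distinct.

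For $\psi\in\R^Y$ let $\psi^\star(z):=\max_{y\in Y}(z\cdot y-\psi(y))$. The \emph{cell} $V_y(\psi)$ is the set of $z$ at which $y$ attains this maximum. Put $p_y(a,\psi):=\gamma(V_y(\psi)-a)$ and $p:=(p_y)_{y\in Y}$. As an input of \eqref{eq:alg}, $\psi$ stands for the convex function $v=\psi^{\star\star}$.

For $x\in\interior\co Y$, the function $\psi^\star*\gamma-\lin x$ is coercive and has positive definite Hessian. Its minimiser $A_x(\psi)=\nabla v^C(x)$ is the unique solution $a$ of
\begin{equation}\label{eq:gen}
 \sum_{y\in Y}p_y(a,\psi)\,y=x .
\end{equation}
Thus the generator step puts the particles at the positions $A(\psi):=(A_{x_i}(\psi))_{i\le N}$. Given positions $a=(a_i)$, the transport step returns the solution $\psi=\Psi(a)$ of
\begin{equation}\label{eq:ot}
 \sum_{i=1}^N m_i\,p_y(a_i,\psi)=q_y\qquad(y\in Y).
\end{equation}
By Brenier's theorem \cite{Brenier} it exists and is unique up to an additive constant, because the source measure has a positive density on $\R^d$. We shall use repeatedly that
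\begin{equation}\label{eq:cells}
 \text{if every cell of $\psi$ meets the ball $B_r(0)$, then }\max\psi-\min\psi\le r\operatorname{diam}Y .
\end{equation}
Together with uniqueness, this shows that $\Psi$ is continuous. The map $A$ is continuous as well.

One step of the algorithm is the map $T:=\Psi\circ A$. It commutes with the addition of affine functions, and therefore acts on
\[
 \X:=\R^Y/\{\text{affine functions}\},\qquad \dim\X=|Y|-d-1 .
\]
Statements about the dynamics on $\X$ do not depend on how the iterates are normalised. If $a_n$ denotes the positions at step $n$ and $\psi_n=\Psi(a_n)=v_n|_Y$, the algorithm also produces a coupling of $\mu_0$ and $\mu_1$, namely
\[
 \pi_n:=\sum_{i,y}m_i\,p_y(a_{n,i},\psi_n)\,\delta_{(x_i,y)} .
\]

\subsection{Main Results}
We say that $(\mu_0,\mu_1)$ is \emph{$\delta$-close to irreducible} if there is $\tilde\mu_0$ with $\W_\infty(\mu_0,\tilde\mu_0)<\delta$ such that $(\tilde\mu_0,\mu_1)$ is in convex order and irreducible.

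\begin{theo}[Universality in the plane]\label{thm:universal}
Let $k\ge1$, $g\in C^1(\R^k,\R^k)$ and $\varepsilon>0$. There are $n\ge k$ and a uniform law $\mu_1$ on $n+3$ points of $\R^2$ with the following property. For every $\delta>0$ there are an admissible pair $(\mu_0,\mu_1)$, which is $\delta$-close to irreducible, and an affine bijection $\chi\colon\R^k\times\R^{n-k}\to\X$ such that
\[
 \chi^{-1}\circ T\circ\chi\quad\text{is within $\varepsilon$ of}\quad(x,x')\mapsto(g(x),0)\quad\text{in }C^1([-1,1]^n).
\]
\end{theo}

If $g$ maps $[-1,1]^k$ into its interior and $\varepsilon$ is small, then $\chi([-1,1]^n)$ is forward invariant, and the approximation holds at every step of every orbit in it.

For $k=1$ no additional directions are needed, and $\mu_1$ is explicit. For $M>0$ let $\nu_M$ be the uniform law on the vertices of the kite
\[
 \yE=(1,0),\qquad \yN=(0,1),\qquad \yW=(-2M-1,0),\qquad \yS=(0,-1).
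\]
Here $\X$ is a line, with coordinate
\begin{equation}\label{eq:s}
 s(\psi):=\psi(\yE)-\frac{M+1}{2M+1}\bigl(\psi(\yN)+\psi(\yS)\bigr)+\frac{\psi(\yW)}{2M+1}.
\end{equation}

\begin{theo}[Four atoms]\label{thm:four}
Let $g\in C^1(\R)$ with $\sup|g'|<M$, and let $R,\varepsilon,\delta>0$. For every sufficiently large $L$ there is an admissible pair $(\mu_0,\nu_M)$, which is $\delta$-close to irreducible, such that
\[
 s(T\psi)/L=\tilde g\bigl(s(\psi)/L\bigr)\quad(\psi\in\R^Y),\qquad\text{where }\|\tilde g-g\|_{C^1([-R,R])}<\varepsilon .
\]
\end{theo}

\begin{cor}[Cycles and chaos]\label{cor:chaos}
Let $\mu_1=\nu_3$ and $\delta>0$. Each of the following occurs for some admissible pair $(\mu_0,\mu_1)$ that is $\delta$-close to irreducible.
\begin{enumerate}
\item From the standard initialisation, the iterates converge in $\X$ to an attracting cycle of any prescribed minimal period $\ell\ge2$.
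\item For some $L>0$ and every $\omega\in\{-1,1\}^{\mathbb N}$, there is an initial potential with $L\le\omega_ns(v_n)\le10L$ for all $n$. In particular, $T$ has topological entropy at least $\log2$ on a compact invariant subset of $\X$.
\end{enumerate}
\end{cor}

The non-convergence in (1) persists for nearby marginals with smooth densities, see Proposition~\ref{prop:diffuse}. Matching the barycentres does not remove chaos either.

\begin{theo}[Equal barycentres]\label{thm:centred}
There are an admissible pair on $\R^2$, with $|Y|=8$ and both marginals symmetric about the origin, and a linear functional $t$ on $\X$, with the following property. For every $\omega\in\{-1,1\}^{\mathbb N}$ some initial potential gives $1\le\omega_nt(v_n)\le10$ for all $n$. Along this orbit the couplings $\pi_n$ do not converge if $\omega$ is not eventually constant.
\end{theo}

The next result holds under the hypotheses of \cite{HJLOP}, so here every orbit converges.

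\begin{theo}[Exponential instability for an irreducible pair]\label{thm:irreducible}
There are an admissible pair on $\R^2$ with $|Y|=13$, which is in convex order and irreducible, a linear functional $t$ on $\X$ and a constant $K$ with the following property. For every $n\ge1$ there is a segment in $\R^Y$, of length at most $K$ and contained in the ball $B_{Kn}(0)$, on which every $\omega\in\{-1,1\}^n$ is realised: some initial potential in the segment gives
\[
 \omega_it(v_i)\ge1\qquad(1\le i\le n).
\]
Hence there are two initial potentials, at distance at most $K/(2^n-1)$, whose iterates satisfy $|t(v_i)-t(\tilde v_i)|\ge2$ for some $i\le n$. In particular, $T$ is not non-expansive for any metric on $\X$ that is uniformly equivalent to a norm.
\end{theo}

Four atoms are the fewest possible in Theorem~\ref{thm:four}, since $\X=\{0\}$ for three atoms in the plane. The dimension is minimal as well.

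\begin{prop}[The line]\label{prop:line}
For every admissible pair on $\R$, the distances between the particles converge in $[0,\infty]$ and the couplings $\pi_n$ converge. The limits do not depend on the initial potential.
\end{prop}

The mechanism behind the planar results is the following. The generator step ties each particle to the two nearest walls of the cell decomposition. In our examples the transport step then translates the whole decomposition by a long vector. The particle finds itself on another wall, and helps to fix the new position of that wall. Each particle therefore reads the potential in one place and writes it in another. A group of particles applies an arbitrary increasing function on the way, and enough groups form a network that computes $g$.

\begin{remark}
The pairs in Theorems~\ref{thm:universal} and~\ref{thm:four} are nearly degenerate. The atoms of $\mu_0$ are very close to the vertices of $\co Y$, and $\mu_0$ is close to $\mu_1$ in $\W_1$. We make no claim about small perturbations of one fixed irreducible pair. All our orbits reappear in dimension $d>2$: take the product of $\mu_0$ with $\delta_0$ and of $\mu_1$ with the uniform law on $\{-1,1\}^{d-2}$, so that both steps factorise.
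\end{remark}

\subsection{Comparison with the Sinkhorn algorithm}
Both algorithms optimise a dual objective by alternating steps. For \eqref{eq:alg} it is $\mathcal E(v)=\int v\,\mathrm d\mu_1-\int v^C\,\mathrm d\mu_0$, and the inequality $\mathcal E(v_n)\le\mathcal E(v_{n-1})$ of \cite[Lemma 3.5]{HJLOP} remains valid for admissible pairs. However,
\[
 \mathcal E(v+\lin c)=\mathcal E(v)+c\cdot(\bar\mu_1-\bar\mu_0).
\]
If the barycentres differ, the objective can thus decrease forever through translation, while the class of $v_n$ in $\X$ returns to earlier values. The analogue for matrix scaling is a mismatch of total masses. That only multiplies the scaled matrices by constants. A translation, by contrast, changes which particles influence which walls.

\subsection{Related Literature}
For the classical algorithm on finite spaces, convergence of both half-steps without feasibility goes back to Csisz\'ar and Tusn\'ady \cite{CT} and Gietl and Reffel \cite{GR}; see Baradat and Ventre \cite[Theorem 11]{BV}. Corollary~\ref{cor:chaos} and Theorem~\ref{thm:centred} rule out a martingale counterpart in the plane. Attracting cycles have recently been found for an extrapolated variant of matrix scaling \cite{BDRS}.

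On the line, the iteration $\alpha_n\mapsto\alpha_{n+1}$ is non-expansive in $\W_\infty$ when $\mu_1$ has compact support and $\supp\mu_0\subset\interior\co\supp\mu_1$ \cite[Corollary 1.3]{AMP}. Our proof of Proposition~\ref{prop:line} starts from this property. Extensions of the iteration to other reference kernels are studied in \cite{AM,Marini}.

The closest negative result we know is due to Beiglb\"ock, Hasenbichler and Pammer \cite{BHP}. They show that for $d\ge2$ an irreducible pair can carry a Bass martingale that is not optimal. This concerns the fixed points of \eqref{eq:alg}, and it needs a potential that is not $\mu_1$-integrable. It is excluded when $\supp\mu_0$ is a compact subset of $\interior\co\supp\mu_1$. Our results concern the orbits, and all our examples satisfy this compactness condition.

The idea of embedding arbitrary dynamics in a structured class of systems is familiar from competitive systems \cite{Smale}, parabolic equations \cite{Polacik} and learning in games \cite{AFP}. The reduction of a general map to a network through ridge functions, used at the end of Section~\ref{sec:universality}, is borrowed from the theory of neural networks, see \cite{Vakulenko}. The derivative formula \eqref{eq:dp} is standard in semi-discrete transport \cite{KMT}.

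\section{Universality of the Martingale Sinkhorn Algorithm}\label{sec:universality}

In this section $Y$ is the vertex set of a convex polygon in $\R^2$, and $\mu_1$ is uniform on $Y$. For an ordered pair $e=(e^-,e^+)$ of distinct vertices and $\varphi\in\R^Y$, put $\vec e:=e^+-e^-$ and $\varphi_e:=\varphi(e^+)-\varphi(e^-)$. The \emph{wall} of $e$ is $V_{e^-}(\psi)\cap V_{e^+}(\psi)$, and its Gaussian weight is
\[
 \kappa_e(a,\psi):=\frac1{|\vec e\,|}\int_{V_{e^-}(\psi)\cap V_{e^+}(\psi)}\gamma(z-a)\,\mathcal H^1(\mathrm dz).
\]
No three vertices are collinear, so each cell is an intersection of half-planes with pairwise non-parallel boundaries. Hence the $\kappa_e$ are continuous, $p$ is $C^1$, and its derivative in the direction $(\dot a,\dot\psi)$ is
\begin{equation}\label{eq:dp}
 \dot p=\sum_e\kappa_e\,(\vec e\cdot\dot a-\dot\psi_e)\,(\one_{e^+}-\one_{e^-}),
\end{equation}
where each unordered pair is counted once. For $y\in Y$, let $G_y\varphi$ be the gradient of the affine function that agrees with $\varphi$ at $y$ and at its two neighbours on the polygon.

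Fix a base potential $\psi^0\in\R^Y$ and a vector $c\in\R^2$. The following notions refer to the cells and walls of $\psi^0$.
\begin{itemize}
\item A point $z$ is a \emph{writing point} for $e$ if it lies in $V_{e^-}$ and $V_{e^+}$ and in no other cell.
\item A point $w$ is a \emph{reading point} for $y$ if some closed disc centred at $w$ meets no walls except those of the two sides of the polygon at $y$, and its interior meets both of these.
\item A reading point $w$ for $y$ is a \emph{resting point} if $w$ and $w-c$ lie in $\interior V_y$.
\item The pair $e$ is \emph{linked} to $y$ if $z+c$ is a reading point for $y$ for some writing point $z$ for $e$.
\end{itemize}
When the decomposition is magnified by a large factor $C$, both steps of the algorithm become explicit near such points.

\begin{lemma}[Writing and reading]\label{lem:readwrite}
As $C\to\infty$, the following limits hold in $C^1$ on bounded sets of $(u,\varphi)\in\R^2\times\R^Y$.
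\begin{enumerate}
\item If $z$ is a writing point for $e$, then
\[
 p(Cz+u,C\psi^0+\varphi)\to\tfrac12(\one_{e^+}+\one_{e^-})+\Phi_0\Bigl(\frac{\vec e\cdot u-\varphi_e}{|\vec e\,|}\Bigr)(\one_{e^+}-\one_{e^-}).
\]
If instead $z\in\interior V_y(\psi^0)$, the limit is $\one_y$.
\item Let $w$ be a reading point for $y$, let $b\in\R^2$, and put
\begin{equation}\label{eq:xC}
 x=x^C(w,b):=\sum_{y'\in Y}p_{y'}(Cw+b,C\psi^0)\,y' .
\end{equation}
Then $x\in\interior\co Y$, and $A_x(C\psi^0+\varphi)-Cw\to b+G_y\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use that $V_y(C\psi^0+\varphi)=C\,V_y(\psi^0+\varphi/C)$.

(1) There is $r>0$ such that, for large $C$, only the cells of $e^-$ and $e^+$ meet $B_{Cr}(Cz)$. Since $\vec e\cdot z=\psi^0_e$, a point $Cz+u+\zeta$ of this disc lies in the cell of $e^+$ exactly when $\vec e\cdot(u+\zeta)\ge\varphi_e$. The complement of the disc contributes $o(1)$ to all cell masses and wall weights. This gives convergence of the values and, by \eqref{eq:dp}, of the derivatives. For $z\in\interior V_y$ the same argument applies with a single cell.

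(2) The cell of an extreme point has non-empty interior. So all weights in \eqref{eq:xC} are positive, and $x\in\interior\co Y$.

Let $e',e''$ be the two sides at $y$, and let $r_2$ be the radius of the disc in the definition of a reading point. Choose $r_1<r_2$ such that the open disc $B_{r_1}(w)$ contains a point of each of the two walls. These are writing points, since a point of three cells would lie on three walls. Hence, for bounded $\varphi$ and large $C$, the walls of $e'$ and $e''$ for $C\psi^0+\varphi$ each contain a unit segment inside $B_{Cr_1}(Cw)$. By compactness, no other wall meets $B_{Cr_2}(Cw)$. At $(Cw+u,C\psi^0+\varphi)$, with $(u,\varphi)$ bounded, we therefore have
\[
 \kappa_{e'},\kappa_{e''}\ge\exp\bigl(-\tfrac12C^2r_1^2-O(C)\bigr),\qquad
 \kappa_e\le\exp\bigl(-\tfrac12C^2r_2^2+O(C)\bigr)\quad\text{for all other }e .
\]
Write $A_x(C\psi^0+\varphi)=Cw+u(\varphi)$. Then $u$ is $C^1$ by the implicit function theorem, and $u(0)=b$. Differentiating \eqref{eq:gen} by means of \eqref{eq:dp} gives
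\[
 \sum_e\kappa_e\,(\vec e\cdot\dot u-\dot\varphi_e)\,\vec e=0 .
\]
The sides $e'$ and $e''$ are not parallel, and their weights dominate all others. It follows that $\vec e\cdot\dot u-\dot\varphi_e=o(1)(|\dot u|+|\dot\varphi|)$ for $e\in\{e',e''\}$. This means that $\dot u=G_y\dot\varphi+o(1)|\dot\varphi|$, as long as $(u(\varphi),\varphi)$ stays in a fixed bounded set. Integrate along $\tau\mapsto\tau\varphi$, $0\le\tau\le1$, up to the first time at which $|u(\tau\varphi)-b-\tau G_y\varphi|=1$. For large $C$ there can be no such time, and the claim follows.
\end{proof}

We shall use the stability of implicit functions in the following form.
\begin{itemize}
\item[(IF)] Suppose that $F_m\to F$ in $C^1$ near the graph of a continuous map $S$ over a compact set, and that on this graph $F(\xi,\xi')=0$ and $\partial_{\xi'}F$ is invertible. Then, for large $m$, the equation $F_m(\xi,\xi')=0$ has a solution $\xi'=S_m(\xi)$, with $S_m\to S$ in $C^1$ on that compact set.
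\end{itemize}

\begin{prop}[Realisation of networks]\label{prop:network}
Assume that every vertex has a resting point. Let $\mathcal T$ be a set of ordered pairs that forms a spanning tree on $Y$. For each $e\in\mathcal T$ let $\Lambda_e$ be a non-empty set of vertices to which $e$ is linked. For $y\in\Lambda_e$ let $H_{e,y}\in C^1(\R)$ have positive derivative, and assume that for each $e$ at least one $H_{e,y}$ maps onto $\R$. Define a map $S$ on $\R^Y$ modulo constants by
\begin{equation}\label{eq:network}
 \sum_{y\in\Lambda_e}H_{e,y}\bigl(\vec e\cdot G_y\varphi-(S\varphi)_e\bigr)=0\qquad(e\in\mathcal T).
\end{equation}
Fix a compact set of $\varphi$ and $\varepsilon,\delta>0$. For all large $L$, and then for all large $C$, there is an admissible pair $(\mu_0,\mu_1)$, which is $\delta$-close to irreducible, such that
\begin{equation}\label{eq:realised}
 \varphi\mapsto L^{-1}\bigl(T(C\psi^0+L\varphi)-C\psi^0-C\lin c\bigr)
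\end{equation}
is within $\varepsilon$ of $S$ in $C^1$ on that compact set, modulo constants.
\end{prop}

\begin{proof}
Each equation in \eqref{eq:network} determines $(S\varphi)_e$ uniquely. The increments along a spanning tree determine a function up to a constant. So $S$ is well defined and $C^1$.

\emph{Step 1: approximation of the functions $H_{e,y}$.} Fix $H=H_{e,y}$ and a compact interval. Let $\rho\ge0$ be continuous, compactly supported and equal to $H'$ near that interval. As $L\to\infty$, the function
\[
 r\mapsto\int\rho(\tau)\,\Phi_0\bigl(L(r-\tau)/|\vec e\,|\bigr)\,\mathrm d\tau
\]
converges in $C^1$ on the interval to $H$ plus a constant. We cancel the constant by adding a point mass to the left or to the right of the interval. For fixed $L$ we then replace the integral by a Riemann sum. This produces finite sums
\[
 H^L_{e,y}(r)=\sum_j m_{e,y,j}\,\Phi_0\bigl(L(r-\tau_{e,y,j})/|\vec e\,|\bigr),\qquad m_{e,y,j}>0,
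\]
which converge to $H_{e,y}$ in $C^1$ on the interval. Take the intervals large enough for (IF) to apply. For large $L$, the map $S^L$ obtained from \eqref{eq:network} with $H^L$ in place of $H$ is then within $\varepsilon/2$ of $S$. Fix such an $L$. Multiplying all $m_{e,y,j}$ by one constant does not change $S^L$, so we may take their sum $\theta$ as small as we like.

\emph{Step 2: the measure $\mu_0$.} For each $(e,y,j)$ choose a writing point $z$ for $e$ such that $z+c$ is a reading point for $y$, and choose $b$ with $\vec e\cdot b=-L\tau_{e,y,j}$. Put a \emph{working particle} of mass $m_{e,y,j}$ at $x^C(z+c,b)$. Let $M_e:=\sum_{y,j}m_{e,y,j}$. For each $y\in Y$ choose a resting point $w_y$, and put a \emph{resting particle} at $x^C(w_y,0)$, with mass
\[
 m_y:=q_y-\tfrac12\sum_{e\in\mathcal T:\ y\in\{e^-,e^+\}}M_e>0 .
\]
The total mass is one, and the pair is admissible.

Let $\psi=C\psi^0+L\varphi$ and $\psi'=C\psi^0+C\lin c+L\varphi'$. Then $p(a,\psi')=p(a-Cc,C\psi^0+L\varphi')$. By Lemma~\ref{lem:readwrite}(2), a working particle has
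\[
 A_x(\psi)-Cc=Cz+b+LG_y\varphi+o(1),
\]
and a resting particle has $A_x(\psi)-Cc=C(w_y-c)+LG_y\varphi+o(1)$. Lemma~\ref{lem:readwrite}(1) and the choice of $m_y$ now give
\[
 \sum_im_i\,p(A_{x_i}(\psi),\psi')-q\ \longrightarrow\ \sum_{e\in\mathcal T}\ \sum_{y\in\Lambda_e}H^L_{e,y}\bigl(\vec e\cdot G_y\varphi-\varphi'_e\bigr)\,(\one_{e^+}-\one_{e^-})
\]
as $C\to\infty$, in $C^1$ on bounded sets of $(\varphi,\varphi')$. Both sides take values in the space of vectors with sum zero, of which $(\one_{e^+}-\one_{e^-})_{e\in\mathcal T}$ is a basis. In this basis, the derivative of the limit with respect to $(\varphi'_e)_{e\in\mathcal T}$ is diagonal with negative entries. By (IF), the left side has a zero $\varphi'$ that converges to $S^L\varphi$ in $C^1$. Since \eqref{eq:ot} has a unique solution, this zero is the map \eqref{eq:realised}.

\emph{Step 3: closeness to an irreducible pair.} Send each working particle to $Y$ according to the weights in \eqref{eq:xC}. They are positive and have the correct barycentre. Let $q'$ be the unused part of $q$. Both $q'$ and $(m_y)$ are bounded by $q$ and have mass $1-\theta$. They therefore have a coupling with positive entries and with mass at most $2\theta$ off the diagonal. Move each resting particle to the barycentre of its row in this coupling, and call the result $\tilde\mu_0$. We have obtained a martingale coupling of $\tilde\mu_0$ and $\mu_1$ that charges every pair of atoms, so this pair is in convex order and irreducible.

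The new location of the resting particle of $y$ is within $O(\theta)$ of $y$. Its old location tends to $y$ as $C\to\infty$, by Lemma~\ref{lem:readwrite}(1). Hence $\W_\infty(\mu_0,\tilde\mu_0)<\delta$ for small $\theta$ and large $C$.
\end{proof}

It remains to find polygons with enough links. The \emph{bisector} of a vertex is the open ray that bisects its normal cone.

\begin{lemma}[Links]\label{lem:links}
Let $c$ lie on the bisector of a vertex $y_*$. Let $D_1,\dots,D_r$ be pairwise disjoint diagonals of the polygon. There is $\psi^0$, equal to $0$ if $r=0$, such that:
\begin{enumerate}
\item every vertex has a resting point;
\item every side, and every $D_l$, is linked to $y_*$;
\item a side $e$ is linked to every vertex whose bisector contains a combination, with positive coefficients, of $c$ and the outer normal of $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
First take $\psi^0=0$. The cells are the normal cones. The wall of a side is its outer normal ray, whose non-zero points are writing points. All other walls equal $\{0\}$. Let $w$ lie on the bisector of $y$, and let $\beta<\pi/2$ be half the angle of the normal cone. The two rays bounding this cone are at distance $|w|\sin\beta$ from $w$, and every other wall is strictly further away. So $w$ is a reading point for $y$. It is a resting point if $|w|$ is large, which gives (1). In (3), rescale the combination so that the coefficient of $c$ is one. Reading points form an open set, so a short outer normal $z$ gives (2) for sides.

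Now let $r>0$. Let $h$ be the sum of the distances to the lines through $D_1,\dots,D_r$, and put $\psi^0=\sigma h|_Y$ for a small $\sigma>0$. A writing point for the zero potential can be moved by $O(\sigma)$ to a writing point for $\psi^0$. Being a reading or resting point is stable under small changes of the point and of the potential, by the argument in the proof of Lemma~\ref{lem:readwrite}(2). So the finitely many links and resting points found above persist.

The lines through the other diagonals do not meet $D_l$. The sum of the distances to these lines is therefore a convex function that is affine near $D_l$, say with gradient $z_l$. Consequently $h-\lin{z_l}$ attains its minimum over $Y$ exactly at the two endpoints of $D_l$. Thus $\sigma z_l$ is a writing point for $D_l$, and $\sigma z_l+c$ is a reading point for $y_*$ when $\sigma$ is small.
\end{proof}

We first treat the kite, where the network has only three equations.

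\begin{proof}[Proof of Theorem~\ref{thm:four}]
Take $\psi^0=0$, $c=(1,0)$ and $y_*=\yE$, and let
\[
 \mathcal T=\{(\yN,\yE),\ (\yW,\yN),\ (\yW,\yS)\}.
\]
By Lemma~\ref{lem:links}, all three sides are linked to $\yE$. The normal cone at $\yN$ is spanned by $(1,1)$ and by the outer normal $(-1,2M+1)$ of $(\yW,\yN)$. So this side is also linked to $\yN$. By symmetry, $(\yW,\yS)$ is also linked to $\yS$.

Every class in $\X$ contains a function $\varphi=t\one_{\yE}$, and $s(\varphi)=t$. We have $G_{\yE}\varphi=(t,0)$. Hence $\vec e\cdot G_{\yE}\varphi$ equals $t$ for the first side and $(2M+1)t$ for the other two. For the two remaining links, $\vec e\cdot G_y\varphi=\varphi_e=0$.

The functions
\[
 h_+(t):=Mt+g(t),\qquad h_-(t):=(M+1)t-g(t)
\]
are increasing $C^1$ diffeomorphisms of $\R$ with sum $(2M+1)t$. Let
\[
 H_{(\yW,\yN),\yE}:=h_+\circ h_-^{-1},\qquad H_{(\yW,\yS),\yE}:=h_-\circ h_+^{-1},
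\]
and let $H$ be the identity for the other three links. For $e=(\yW,\yN)$, equation \eqref{eq:network} reads
\[
 (h_+\circ h_-^{-1})\bigl((2M+1)t-(S\varphi)_e\bigr)=(S\varphi)_e,
\]
and its solution is $h_+(t)$. Likewise the solutions for $(\yW,\yS)$ and $(\yN,\yE)$ are $h_-(t)$ and $t$. Up to a constant, $S\varphi$ thus takes the values $0$, $h_+(t)$, $h_-(t)$, $h_+(t)+t$ at $\yW,\yN,\yS,\yE$. By \eqref{eq:s},
\[
 s(S\varphi)=h_+(t)+t-(M+1)t=g(t).
\]
Since $s$ vanishes on affine functions, Proposition~\ref{prop:network} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
\emph{Step 1: the polygon.} Let $J\ge1$. Consider $3J+2$ sides, oriented and listed counterclockwise as
\[
 B,\ Q_0,\ I_1,\ Q_1,\ \dots,\ I_J,\ Q_J,\ O_J,\ \dots,\ O_1 .
\]
Fix the angles of their outer normals so that they increase strictly along this list, starting with $-\pi/4$ for $B$ and $\pi/4$ for $Q_0$, and ending with $7\pi/8$ for $O_1$. Even without the $I_j$, cyclically consecutive normals differ by less than $\pi$. So the other sides can be given positive lengths for which their vectors sum to zero. Give each $I_j$ a small length $\eta$, and restore the zero sum by changing the lengths of $B$ and $Q_0$ by $O(\eta)$. This defines a convex polygon.

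Let $y_*$ be the common vertex of $B$ and $Q_0$, and let $c=(1,0)$. For $1\le l<J$ let $D_l$ join the end point of $Q_l$ to the common vertex of $O_{l+1}$ and $O_l$. These diagonals are pairwise disjoint. Take $\psi^0$ from Lemma~\ref{lem:links}. Then all sides and all $D_l$ are linked to $y_*$, and every $O_l$ is linked to both endpoints of every $I_j$.

Partition the vertices into groups. Let $Y_0$ consist of the endpoints of $B$ and $Q_0$, let $Y_l$ consist of those of $Q_l$ and $D_l$ for $1\le l<J$, and let $Y_J$ consist of those of $Q_J$. The side $I_l$ runs from $Y_{l-1}$ to $Y_l$, and $O_l$ runs back. Hence the $B,Q_l,D_l,O_l$ form a spanning tree $\mathcal T$, and the $B,Q_l,D_l,I_l$ form another one.

Identify $\X$ with the functions $\varphi$ that vanish on the three points of $Y_0$, so that $G_{y_*}\varphi=0$. The second tree provides linear coordinates $(u,w)\in\R^J\times\R^{2J-1}$ on $\X$:
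\[
 u_l:=\varphi_{I_l}/\eta,\qquad w:=\bigl((\varphi_{Q_l}/\eta)_{1\le l\le J},\ (\varphi_{D_l}/\eta)_{1\le l<J}\bigr).
\]

\emph{Step 2: additive networks.} Let $f_{lj}\in C^1(\R)$ for $1\le l,j\le J$. We claim that the functions $H_{e,y}$ can be chosen so that, as $\eta\to0$, the map induced by $S$ on $\X$ converges in $C^1$ on bounded sets to
\begin{equation}\label{eq:additive}
 \Theta(u,w):=\Bigl(\Bigl(\sum_{j=1}^Jf_{lj}(u_j)\Bigr)_{1\le l\le J},\ 0\Bigr).
\end{equation}

Write $\mathbf n(e)$ and $\mathbf t(e)$ for the unit outer normal and the unit tangent of a side. Let $y$ be an endpoint of $I_j$, and let $Q\in\{Q_{j-1},Q_j\}$ be the other side at $y$. Then $\mathbf t(I_j)\cdot G_y\varphi=u_j$, while $\mathbf t(Q)\cdot G_y\varphi$ is a linear form in $w$ of norm $O(\eta)$. Therefore
\[
 \vec O_l\cdot G_y\varphi=\lambda_{l,y}u_j+O(\eta)\cdot w,\qquad \lambda_{l,y}:=\frac{\vec O_l\cdot\mathbf n(Q)}{\mathbf t(I_j)\cdot\mathbf n(Q)},
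\]
and $\lambda_{l,y}$ does not depend on $\eta$. If $e,e'$ have normal angles $\beta,\beta'$, then $\mathbf t(e)\cdot\mathbf n(e')=\sin(\beta'-\beta)$. So the numerator is negative. The denominator is negative for $Q=Q_{j-1}$ and positive for $Q=Q_j$. Thus the two endpoints of $I_j$ give coefficients $\lambda_{l,y}$ of opposite signs.

Every $C^1$ function on $\R$ is a difference of two $C^1$ functions with positive derivative. We can therefore choose $F_{l,y}\in C^1(\R)$ with positive derivative such that
\[
 f_{lj}(r)=-\sum_{y\text{ endpoint of }I_j}F_{l,y}(\lambda_{l,y}r)\qquad(r\in\R).
\]
For every $e\in\mathcal T$ let $H_{e,y_*}$ be the identity. For $e=O_l$ use, in addition, $H_{O_l,y}:=\eta F_{l,y}$ for all endpoints $y$ of $I_1,\dots,I_J$.

By \eqref{eq:network}, $S\varphi$ is constant on each group. Its coordinates $(u',w')$ thus satisfy $w'=0$ and $(S\varphi)_{O_l}=-\eta u'_l$. After division by $\eta$, the equation for $O_l$ becomes
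\[
 u'_l+\sum_{j=1}^J\ \sum_{y\text{ endpoint of }I_j}F_{l,y}\bigl(\lambda_{l,y}u_j+O(\eta)\cdot w+\eta u'_l\bigr)=0 .
\]
The claim follows from (IF).

\emph{Step 3: general maps.} By $C^1$ approximation on the cube we may assume that $g$ is polynomial. Powers of linear forms span the polynomials. So
\[
 g(x)=\sum_{j=1}^Jf_j(\xi_j\cdot x)
\]
for some polynomial maps $f_j\colon\R\to\R^k$ and vectors $\xi_j$, which we may take to span $\R^k$. Put $\Xi x:=(\xi_j\cdot x)_j$, $f_{lj}:=\xi_l\cdot f_j$ and $n:=3J-1$. Then \eqref{eq:additive} reads $\Theta(u,w)=(\Xi\sum_jf_j(u_j),0)$.

This map takes values in the subspace $\{(\Xi x,0):x\in\R^k\}$, and acts there as $g$. Complete $x$ to linear coordinates $(x,x')$ on $\R^n$ in which this subspace is $\{x'=0\}$. Then $\Theta(x,x')=(\Theta_1(x,x'),0)$ with $\Theta_1(x,0)=g(x)$. Rescaling the coordinate $x'$ replaces $\Theta_1(x,x')$ by $\Theta_1(x,\sigma x')$. For small $\sigma$, the result is within $\varepsilon/3$ of $(g(x),0)$ in $C^1([-1,1]^n)$.

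Now fix $\eta$ so small that $S$ is within $\varepsilon/3$ of $\Theta$ in these coordinates. This fixes $\mu_1$. Given $\delta$, apply Proposition~\ref{prop:network} with an accuracy of $\varepsilon/3$ in these coordinates. Finally let $\chi(x,x')$ be the class of $C\psi^0+L\varphi$, where $\varphi$ has coordinates $(x,x')$.
\end{proof}

\section{Periodic and chaotic examples}\label{sec:examples}

From now on $M=3$, so that $\yW=(-7,0)$. Every function on the kite can be written uniquely as
\begin{equation}\label{eq:tP}
 \psi=Lt\one_{\yE}+\lin P+\text{const},\qquad t=t(\psi)=s(\psi)/L,\quad P\in\R^2 .
\end{equation}
We call $P$ the \emph{slope} of $\psi$.

\subsection{Cycles}

\begin{proof}[Proof of Corollary~\ref{cor:chaos}(1)]
Consider the cycle $0\mapsto1\mapsto2\mapsto4\mapsto\dots\mapsto2^{\ell-2}\mapsto0$, which is $0\mapsto1\mapsto0$ for $\ell=2$. The difference quotients between neighbouring points have modulus at most $2$. So this map extends to a function $g\in C^1(\R)$ with $\sup|g'|<3$ that is constant on the closed $\frac1{10}$-neighbourhood of each point of the cycle. Call these neighbourhoods $U_0\ni0,U_1,\dots,U_{\ell-1}$, in cyclic order.

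Apply Theorem~\ref{thm:four} with $\varepsilon=\frac1{20}$ and $R=2^\ell$. Then $\tilde g$ is a contraction from each $U_j$ into the interior of the next one. Hence every orbit that starts in $U_0$ converges to an attracting cycle of minimal period $\ell$.

There is a radius $r$ such that $(\alpha*\gamma)(B_r(0))>\frac34$ for every $\alpha$ supported within distance $1$ of $\co Y$. For such $\alpha$, each of the four cells of the transport from $\alpha*\gamma$ to $\mu_1$ meets $B_r(0)$. By \eqref{eq:cells}, its potential has $|s|$ bounded independently of $L$, and so has $t\in U_0$ when $L$ is large. This applies in particular to $\alpha_1=\mu_0$.
\end{proof}

\begin{prop}[Persistence for diffuse marginals]\label{prop:diffuse}
For the pair just constructed there is $\delta'>0$ with the following property. For $j=0,1$ let $\tilde\mu_j$ be any probability measure with $\W_1(\tilde\mu_j,\mu_j)<\delta'$ that is supported within distance $\delta'$ of $\supp\mu_j$. Run \eqref{eq:alg} for $(\tilde\mu_0,\tilde\mu_1)$ from the standard initialisation. Then the iterates $\tilde\alpha_n$ do not converge weakly, however they are translated.
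\end{prop}

\begin{proof}
For small $\delta'$, the support of $\tilde\mu_0$ lies in $\interior\co\supp\tilde\mu_1$, so the algorithm is well defined. Let $\mathcal R$ and $\tilde{\mathcal R}$ be the maps $\alpha_n\mapsto\alpha_{n+1}$ for the two pairs, followed by centring. Let $t(\alpha)$ be the $t$-coordinate of the potential that transports $\alpha*\gamma$ to the four-point law $\mu_1$. It is weakly continuous and translation invariant, and $t(\mathcal R\alpha)=\tilde g(t(\alpha))$.

Fix a large closed disc. Its interior should contain the centred configurations $A(Lt\one_{\yE})$ for $|t|\le2^\ell$, and the support of the centred translate of $\tilde\mu_0$. Let $\mathcal U_j$ be the set of centred laws $\alpha$ on this disc with $t(\alpha)\in U_j$. These sets are compact and disjoint.

Let $\delta'\to0$ along a sequence, and let $\tilde\alpha\to\alpha$ in $\mathcal U_j$. The Brenier potentials $\tilde f$ from $\tilde\alpha*\gamma$ to $\tilde\mu_1$, normalised by $\tilde f(0)=0$, are convex and uniformly Lipschitz. Along a locally uniformly convergent subsequence their gradients converge almost everywhere, while $\tilde\alpha*\gamma\to\alpha*\gamma$ in total variation. So the limit is the Brenier potential $f$ from $\alpha*\gamma$ to $\mu_1$. Consequently the minimiser of $\tilde f*\gamma-\lin{\tilde x}$ tends to that of $f*\gamma-\lin x$ whenever $\tilde x\to x\in\supp\mu_0$. Hence $\tilde{\mathcal R}\tilde\alpha\to\mathcal R\alpha$, together with the supports.

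By compactness, $\tilde{\mathcal R}$ maps each $\mathcal U_j$ into the next one when $\delta'$ is small. The centred translate of $\tilde\alpha_1=\tilde\mu_0$ lies in $\mathcal U_0$, so the centred iterates do not converge. Their supports have bounded diameter, so no other translates converge either.
\end{proof}

\subsection{Chaos}
Fix $g\in C^1(\R)$ with $\sup|g'|\le\frac52$ and $g(t)=\frac52(|t|-\frac{11}2)$ for $|t|\ge1$. Then $g(\pm1)=-\frac{45}4$ and $g(\pm10)=\frac{45}4$. We use the classical covering argument for interval maps, in a form that tolerates errors.

\begin{lemma}\label{lem:itinerary}
Let $t_0,t_1,\dots$ be a finite or infinite sequence of continuous functions on $[-10,10]$, with $t_0$ the identity. Assume that $|t_{i+1}-g\circ t_i|\le1$ at every point where $|t_0|,\dots,|t_i|\le10$. Then for every choice of signs $\omega_i$ there is a point at which $1\le\omega_it_i\le10$ for all $i$.
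\end{lemma}

\begin{proof}
We construct nested compact intervals $J_i$ with $t_i(J_i)=\omega_i[1,10]$, starting from $J_0=\omega_0[1,10]$. On $J_i$ the hypothesis applies. So $t_{i+1}<-10$ where $|t_i|=1$, and $t_{i+1}>10$ where $|t_i|=10$. Hence some compact subinterval $J_{i+1}$ is mapped onto $\omega_{i+1}[1,10]$. Any point of $\bigcap_iJ_i$ will do.
\end{proof}

Let $(\mu^0_0,\mu^0_1)$ be the pair given by Theorem~\ref{thm:four} for this $g$, with $R=10$ and $\varepsilon=\frac12$. We call it the \emph{chaotic kite}. By \eqref{eq:realised}, for $|t|\le10$ one step changes the slope in \eqref{eq:tP} by
\begin{equation}\label{eq:drift}
 (C,0)+O(L),
\end{equation}
where $C$ can be taken arbitrarily large after $L$ has been fixed.

\begin{proof}[Proof of Corollary~\ref{cor:chaos}(2)]
Apply Lemma~\ref{lem:itinerary} to the iterates of $\tilde g$. The points whose orbits stay in $\{1\le|t|\le10\}$ form a compact forward invariant set. Recording signs maps this set continuously onto the full shift on two symbols, which gives the entropy bound.
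\end{proof}

\subsection{Equal barycentres and irreducible marginals}
We now embed the chaotic kite in larger pairs. Consider finitely many admissible pairs $(\mu_0^k,\mu_1^k)$, called \emph{blocks}, with disjoint terminal supports $Y^k$ and with associated maps $p^k,A^k,\Psi^k,T^k$. Let $(\mu_0,\mu_1)$ be a mixture of the blocks, with the same positive weights in both marginals. It is admissible, and $Y=\bigcup_kY^k$.

A family of slopes $(P_k)$ is \emph{$D$-separated} if there are constants $\beta_k$ with
\[
 P_k\cdot y+\beta_k\ge P_l\cdot y+\beta_l+D\qquad(y\in Y^k,\ l\ne k).
\]
A potential $\psi\in\R^Y$ is \emph{$\sigma$-split} if $|A_x(\psi)-A_x^k(\psi|_{Y^k})|\le\sigma$ for every $k$ and every atom $x$ of $\mu_0^k$. The following lemma, proved in Appendix~\ref{sec:appendix}, says that well separated blocks evolve almost independently.

\begin{lemma}[Decoupling]\label{lem:decouple}
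Let $\mathcal B_k\subset\R^{Y^k}$ be bounded sets, and let $\varepsilon'>0$. There are $\sigma,D>0$ with the following property. Suppose that $\psi$ is $\sigma$-split, and that $\psi|_{Y^k}-\lin{P_k}\in\mathcal B_k$ modulo constants for a $D$-separated family $(P_k)$. Then $T\psi$ is $\sigma$-split, and $(T\psi)|_{Y^k}$ is within $\varepsilon'$ of $T^k(\psi|_{Y^k})$ modulo constants, for every $k$.
\end{lemma}

In both applications block $0$ is the chaotic kite, or a translate of it, and $t(\psi):=t(\psi|_{Y^0})$. We take $\mathcal B_0=\{Lt\one_{\yE}:|t|\le10\}$. We choose $\varepsilon'$ so small that an error of size $\varepsilon'$ changes $t$ by at most $\frac12$ and each slope by at most $1$. At every step to which Lemma~\ref{lem:decouple} applies, we then have
\begin{equation}\label{eq:pseudo}
 |t(T\psi)-g(t(\psi))|\le1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:centred}]
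Translate both marginals of the chaotic kite by $(8,0)$. This changes neither the cells nor the positions of the particles, and now every $y\in Y^0$ has first coordinate $y_1\ge1$. Let block $1$ be the image of block $0$ under $y\mapsto-y$, with $\mathcal B_1$ the reflection of $\mathcal B_0$. Give both blocks weight $\frac12$.

For $|\tau|\le10$ let $\psi^\tau$ be the even function on $Y$ that equals $L\tau\one_{\yE}+D_0y_1$ on $Y^0$. For large $D_0$ all $\psi^\tau$ are $\sigma$-split, by Lemma~\ref{lem:far}(1). By uniqueness all iterates are even, so their slopes satisfy $P_1=-P_0$. These slopes are $D$-separated as soon as $2P_0\cdot y\ge D$ on $Y^0$, which holds initially if $2D_0\ge D$.

Choose $C$ in \eqref{eq:drift} so large that every step covered by Lemma~\ref{lem:decouple} increases $P_0\cdot y$ by at least $1$, for each $y\in Y^0$. This choice is made before those of $\sigma$, $D$ and $D_0$. By induction, \eqref{eq:pseudo} holds along the orbit of $\psi^\tau$ for as long as $|t|\le10$. Lemma~\ref{lem:itinerary}, applied to $t_n(\tau):=t(T^n\psi^\tau)$, realises every sign sequence.

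Along such an orbit the separation tends to infinity, and the positions $a_n$ remain bounded after subtraction of the slopes of $\psi_{n-1}$. Fix a particle $i$ of block $0$. By Lemma~\ref{lem:far}, every subsequence has a further subsequence along which
\[
 t(\psi_n)\to t(\varphi),\qquad p(a_{n,i},\psi_n)\to p^0(b,\varphi)=p^0(0,\varphi-\lin b)
\]
for some $b\in\R^2$ and $\varphi\in\R^{Y^0}$. The last vector is positive on $Y^0$. By uniqueness of the Brenier potential from $\gamma$, it determines $\varphi-\lin b$ up to a constant, and hence determines $t(\varphi)$. So convergence of $\pi_n$ would force convergence of $t(\psi_n)$, and then $\omega$ would be eventually constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irreducible}]
\emph{Step 1: the marginals.} Let $u_1,u_2,u_3$ be unit vectors with sum zero. For $k=1,2,3$ let $\mu_1^k$ be uniform on the vertex set $Y^k$ of an equilateral triangle with centre $100u_k$ and circumradius $2$. The average $\rho$ of these three laws is centred. The laws
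\[
 \rho_k:=\tfrac{199}{200}\mu_1^k+\tfrac1{200}\rho
\]
charge all nine points and have average $\rho$. The barycentre of $\rho_k$ is $99.5\,u_k$, an interior point of the $k$th triangle.

The chaotic kite lies in the interior of the convex hull of the nine points. So each atom of $\mu_0^0$ is the barycentre of a law that charges all thirteen points and gives mass less than $\frac14$ to each vertex of the kite. Let $\rho'$ be the $\mu_0^0$-average of these laws. The signed measure $\zeta:=\mu_1^0-\rho'$ has mass zero and is positive on $Y^0$. For small $\theta>0$, therefore,
\[
 \rho_k+\frac\theta{1-\theta}\,\zeta
\]
is a probability measure that charges all thirteen points, with barycentre in $\interior\co Y^k$. Let $\mu_0^k$ be the Dirac mass at this barycentre.

Give the kite weight $\theta$ and each triangle weight $(1-\theta)/3$. The laws just chosen form a martingale kernel from $\mu_0$, with terminal law
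\[
 \theta\rho'+(1-\theta)\rho+\theta\zeta=\theta\mu_1^0+(1-\theta)\rho=\mu_1 .
\]
This coupling charges every pair of atoms. So $(\mu_0,\mu_1)$ is in convex order and irreducible.

\emph{Step 2: the orbits.} For $|\tau|\le10$ put
\[
 \psi^\tau:=L\tau\one_{\yE}\ \text{ on }Y^0,\qquad\psi^\tau(y):=D_0(u_k\cdot y-50)\ \text{ on }Y^k\quad(k=1,2,3).
\]
The function $u_k\cdot y-50$ is at least $48$ on $Y^k$ and at most $-43$ on the rest of $Y$. So the slopes $P_0=0$ and $P_k=D_0u_k$ are $43D_0$-separated. For large $D_0$, Lemma~\ref{lem:far}(1) shows that all $\psi^\tau$ are $\sigma$-split. It also shows that all their cells are non-empty, so the $\psi^\tau$ are restrictions of convex functions.

Every function on the vertices of a triangle is affine. We may thus take $\mathcal B_k=\{0\}$ for $k\ge1$, and $T^k$ adds a fixed linear function. Together with \eqref{eq:drift}, this shows that a step covered by Lemma~\ref{lem:decouple} changes each slope by at most a constant $K_1$. Since $|y|\le102$ on $Y$, it reduces the separation by at most $204K_1$.

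Take $D_0=K_2n$ with a large constant $K_2$. By induction, \eqref{eq:pseudo} holds during the first $n$ steps for as long as $|t|\le10$. Lemma~\ref{lem:itinerary} realises every sign sequence of length $n$ on the segment $\{\psi^\tau:|\tau|\le10\}$. This segment has length $20L$ and lies in a ball of radius $O(n)$ about the origin.

Two of the resulting $2^n$ points are at distance at most $20L/(2^n-1)$, and their sign sequences differ. Hence the family $(T^i)_{i\ge1}$ is not uniformly equicontinuous on $\X$. It would be if $T$ were non-expansive for a metric uniformly equivalent to a norm.
\end{proof}

\appendix
\section{Auxiliary Results}\label{sec:appendix}

We keep the notation for blocks from Section~\ref{sec:examples}, and extend $p^k$ by zero to $Y$.

\begin{lemma}[Distant blocks]\label{lem:far}\leavevmode
\begin{enumerate}
\item Suppose that $\varphi_n\in\R^Y$ converges to $\varphi\in\R^{Y^k}$ on $Y^k$ and to $+\infty$ elsewhere. Then $p(\cdot,\varphi_n)\to p^k(\cdot,\varphi)$ locally uniformly, and $A_x(\varphi_n)\to A_x^k(\varphi)$ for every $x\in\interior\co Y^k$.
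\item Let $(P_{n,k})_k$ be $D_n$-separated with $D_n\to\infty$. For each particle $i$ of block $k$ let $a_{n,i}=P_{n,k}+b_{n,i}$, where $b_{n,i}\to b_i$. Then, for every $k$, the function $\Psi(a_n)-\lin{P_{n,k}}$ converges, after addition of suitable constants, to $\Psi^k((b_i)_{i\text{ in block }k})$ on $Y^k$ and to $+\infty$ elsewhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) On any bounded set, eventually only points of $Y^k$ attain the maximum in $\varphi_n^\star$. This gives the first claim. It also gives $\varphi_n^\star\to\varphi^\star$ locally uniformly, with a common Lipschitz constant. So the convex functions $\varphi_n^\star*\gamma-\lin x$ converge locally uniformly to a coercive, strictly convex function, and their minimisers converge.

(2) Let $i$ be a random particle with law $(m_i)$, let $k(i)$ be its block, and let $Z\sim\gamma$ be independent of $i$. The random variable $\mathsf Y=\nabla\Psi(a_n)^\star(a_{n,i}+Z)$ maximises $\E[(a_{n,i}+Z)\cdot\mathsf Y]$ among all $\mathsf Y\sim\mu_1$ coupled with $(i,Z)$. Up to terms fixed by the marginals, this expectation is $\E[(b_{n,i}+Z)\cdot\mathsf Y-\Delta]$, where
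\[
 \Delta:=\max_l\,(P_{n,l}\cdot\mathsf Y+\beta_{n,l})-(P_{n,k(i)}\cdot\mathsf Y+\beta_{n,k(i)}).
\]
We have $\Delta=0$ if $\mathsf Y\in Y^{k(i)}$, and $\Delta\ge D_n$ otherwise. Some competitor has $\Delta=0$, and $\E[(b_{n,i}+Z)\cdot\mathsf Y]$ is bounded. Therefore
\begin{equation}\label{eq:cross}
 \mathbb P\bigl(\mathsf Y\notin Y^{k(i)}\bigr)=O(1/D_n).
\end{equation}

Fix $k$, and normalise $\varphi_n:=\Psi(a_n)-\lin{P_{n,k}}$ by $\min_{Y^k}\varphi_n=0$. For $i$ in block $k$ we have $p(a_{n,i},\Psi(a_n))=p(b_{n,i},\varphi_n)$. By \eqref{eq:cross} this differs from $p^k(b_{n,i},\varphi_n|_{Y^k})$ by $o(1)$, and the other blocks send mass $o(1)$ to $Y^k$. So $\varphi_n|_{Y^k}$ satisfies the equations \eqref{eq:ot} of block $k$ up to $o(1)$. It is bounded by \eqref{eq:cells}, and by uniqueness it converges to the stated limit.

Let $y\notin Y^k$. Separation implies $y\notin\co Y^k$. Suppose that $\varphi_n(y)$ were bounded above along a subsequence. Then $z\cdot y-\varphi_n(y)>(\varphi_n|_{Y^k})^\star(z)$ for all $z$ in a fixed non-empty open set, which contradicts \eqref{eq:cross}.
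\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
The sets $A^k(\mathcal B_k)$ are bounded. By uniform continuity there is $\sigma>0$ such that moving each particle of a configuration in $A^k(\mathcal B_k)$ by at most $\sigma$ changes $\Psi^k$ by at most $\varepsilon'/2$.

Suppose that no $D$ works for this $\sigma$, and take counterexamples $\psi_n$ with $D_n\to\infty$. The vectors $b_{n,i}:=A_{x_i}(\psi_n)-P_{n,k(i)}$ are bounded, so we may assume that they converge. By Lemma~\ref{lem:far}(2), $(T\psi_n)|_{Y^k}$ is within $\varepsilon'/2+o(1)$ of $T^k(\psi_n|_{Y^k})$ modulo constants. By Lemma~\ref{lem:far}(1), $T\psi_n$ is $o(1)$-split. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
Merge equal atoms, so that $x_1<\dots<x_N$, and let $Y=\{y_0<\dots<y_J\}$. The transport step determines the boundaries $\theta_j$ between the cells, and the generator step determines the new positions $a'=\mathcal R(a)$, through
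\[
 \sum_im_i\,\Phi(a_i-\theta_j)=\mu_1([y_j,\infty)),\qquad\sum_{j=1}^J(y_j-y_{j-1})\,\Phi(a'_i-\theta_j)=x_i-y_0 .
\]
Both $\theta$ and $a'$ are increasing vectors. The Jacobians of $a\mapsto\theta$ and $\theta\mapsto a'$ are stochastic matrices, with rows proportional to
\begin{equation}\label{eq:rows}
 \bigl(m_i\gamma(a_i-\theta_j)\bigr)_i\qquad\text{and}\qquad\bigl((y_j-y_{j-1})\gamma(a'_i-\theta_j)\bigr)_j .
\end{equation}
In particular $\mathcal R$ is non-expansive for the supremum norm, as in \cite{AMP}.

\emph{Step 1: an orbit with monotone gaps.} If $a$ is non-decreasing, then in each family in \eqref{eq:rows} the ratio of a row to the preceding row is non-decreasing. So both Jacobians map non-decreasing vectors to non-decreasing vectors. Let $\bar a_1=0$ and $\bar a_{n+1}=\mathcal R(\bar a_n)$. The vector $\bar a_2-\bar a_1$ is non-decreasing. Integrating the Jacobian along segments shows that every $\bar a_{n+1}-\bar a_n$ is. Hence each gap $\bar a_{n,i+1}-\bar a_{n,i}$ is non-decreasing in $n$. Cut $\{1,\dots,N\}$ into \emph{clusters} at the gaps that tend to infinity.

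\emph{Step 2: every orbit has the same limiting gaps.} Let $(a_n)$ be any orbit, and put $d_n:=a_n-\bar a_n$. By non-expansiveness, $d_n$ and $\bar a_{n+1}-\bar a_n$ are bounded. So the gaps between clusters tend to infinity for $a_n$ as well.

Let $B$ be a cluster with at least two elements. Take any $a$ on the segment from $\bar a_n$ to $a_n$, with associated $\theta$ and $a'$. The numbers $a_i,a'_i$ for $i\in B$ lie in an interval of bounded length, and the distance of the other $a_i$ from this interval tends to infinity. Some $\theta_j$ is within a bounded distance of the interval. Indeed, otherwise the second equation could not give different values $x_i$ for two elements of $B$.

By \eqref{eq:rows}, the entries of the Jacobian of $\mathcal R$ indexed by $B\times B$ are therefore at least some fixed $\lambda>0$. Moreover, a particle of $B$ gives total weight $O(e^{-r^2/2})$ to the $\theta_j$ at distance more than $r$ from the interval. For fixed $r$, the remaining $\theta_j$ give weight $o(1)$ to the particles outside $B$. So each row indexed by $B$ has mass $o(1)$ outside $B$. All these estimates are uniform along the segment, and hence
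\[
 \osc_Bd_{n+1}\le(1-\lambda)\osc_Bd_n+o(1),
\]
where $\osc_B$ is the difference between the maximum and the minimum over $B$. Thus $\osc_Bd_n\to0$.

\emph{Step 3: the couplings.} Fix $j$. The conditional probabilities of $[y_j,\infty)$ under $\pi_n$ form the vector $(\Phi(a_{n,i}-\theta_{n,j}))_i$. Any limit point of these vectors has the following form, for some cluster $B$. It equals $0$ on the clusters to the left of $B$ and $1$ on those to the right. On $B$ it equals $\Phi(b_i-\vartheta)$, where $\vartheta\in[-\infty,\infty]$ and the $b_i$ are the limiting relative positions. Vectors of this form are totally ordered coordinatewise. So only one of them has $m$-average $\mu_1([y_j,\infty))$. Hence $\pi_n$ converges, and its limit does not depend on the orbit.
\end{proof}

\end{document}
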